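# On the relationships between one-sided α-convex functions and α-convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real-valued function on an interval is called one-sided $\alpha$-convex if it satisfies the convexity inequality with one fixed weight $\alpha\in(0,1)$ for the pairs $u<v$. Without any regularity assumption, we prove that one-sided $\alpha$-convexity implies one-sided $\beta$-convexity if and only if $\beta=R(\alpha)$ and $R'(\alpha)\ge T_\alpha(\beta)$ for some rational function $R$ with rational coefficients. Here $T_\alpha$ is a skew Takagi function. Consequently, one-sided $\alpha$-convexity implies $\alpha$-convexity, and also Jensen convexity, exactly when $\alpha$ is algebraic. This settles the case left open by Lewicki and Olbryś, including the weight $1/3$. Corresponding results for the $G$-preinvexity inequality are derived under Condition C.

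*MSC:* 26A51; 39B62; 90C26

*Keywords:* Non-symmetrically $t$-convex functions; $G$-preinvex functions; Jensen convexity; Takagi function; Derivation

## 1. Introduction

Convexity and its generalizations are defined by a continuum of inequalities, and a basic question is how few of them need to be tested. For preinvex functions [16], Yang and Li [17] gave criteria that use two weights, $\alpha$ and $1-\alpha$. Luo and Wu [13] removed the second weight and extended the criteria to the $G$-preinvex functions of Antczak [1]. Their hypotheses apply to $(x,y)$ and $(y,x)$ alike, so a segment is still tested from both ends, and hence at both weights. This raises the question of what follows from one weight in one direction.

For both directions, the answer on an interval is classical. Kuhn [11] proved that an $\alpha$-convex function is $\beta$-convex for every $\beta\in\mathbb Q(\alpha)\cap(0,1)$, and Daróczy and Páles [4] gave a short proof of its Jensen convexity. For one direction, Lewicki and Olbryś [12] showed that the reverse inequality can fail when $\alpha$ is transcendental. Kiss and Páles [9] derived several families of implications between one-sided inequalities, and noted that the algebraic case was unresolved even for the weight $1/3$. In 2026, Kiss and Koroknai [8] treated the corresponding equation on arbitrary intervals and reported that the algebraic case of the inequality was still open.

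In this paper, we determine all pairs $(\alpha,\beta)$ for which the one-sided inequality with weight $\alpha$ implies the one with weight $\beta$ for real-valued functions. In particular, one direction suffices for every algebraic weight. The main step is an automatic continuity theorem: on an open interval, the value of a one-sided $\alpha$-convex function at $R(\alpha)$, where $R\in\mathbb Q(X)$, depends continuously on the pair $(R(\alpha),R'(\alpha))$.

Section 2 contains definitions and two examples. Section 3 states the results and compares them with earlier work, and Section 4 concludes. All proofs are in the Appendix.

## 2. Preliminaries

Throughout, $I\subseteq\mathbb R$ is an interval of positive length and $\alpha\in(0,1)$.

**Definition 1** (cf. [12]). A function $g:I\to\mathbb R$ is *one-sided $\alpha$-convex* if
$$g((1-\alpha)u+\alpha v)\le(1-\alpha)g(u)+\alpha g(v)\tag{1}$$
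for all $u,v\in I$ with $u<v$. It is *$\alpha$-convex* if (1) holds for all $u,v\in I$, and *Jensen convex* if it is $\frac12$-convex.

Thus $g$ is $\alpha$-convex if and only if it is both one-sided $\alpha$-convex and one-sided $(1-\alpha)$-convex. In [8,12], one-sided $\alpha$-convexity is called non-symmetric $t$-convexity, with $t=1-\alpha$.

**Definition 2.** The *skew Takagi function* $T_\alpha$ is the continuous function on $[0,1]$ satisfying, for $u\in[0,1]$,
$$T_\alpha(\alpha u)=u+\alpha T_\alpha(u),\qquad T_\alpha(\alpha+(1-\alpha)u)=1-u+(1-\alpha)T_\alpha(u).\tag{2}$$

These equations define a contraction, with constant $\theta=\max\{\alpha,1-\alpha\}$, on the continuous functions vanishing at $0$ and $1$. Hence $T_\alpha$ exists and is unique, and $0<T_\alpha\le1/(1-\theta)$ on $(0,1)$. The function $T_{1/2}$ is twice the classical Takagi function.

**Definition 3.** Let $\mathcal O_\alpha$ be the ring of rational functions $R\in\mathbb Q(X)$ with no pole at $\alpha$. The *jet* of $R\in\mathcal O_\alpha$ is $jR=(R(\alpha),R'(\alpha))$.

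**Definition 4** ([1,16]). A set $K\subseteq\mathbb R^d$ is *invex* with respect to $\eta:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ if $y+\lambda\eta(x,y)\in K$ for all $x,y\in K$ and $\lambda\in[0,1]$. Let $f:K\to\mathbb R$, and let $G$ be continuous and strictly increasing on an interval containing $f(K)$. Then $f$ is *$G$-preinvex* if
$$f(y+\lambda\eta(x,y))\le G^{-1}\big(\lambda G(f(x))+(1-\lambda)G(f(y))\big)\tag{3}$$
for all $x,y\in K$ and $\lambda\in[0,1]$.

**Condition C** ([14]). For all $x,y\in K$ and $\lambda\in[0,1]$,
$$\eta(y,y+\lambda\eta(x,y))=-\lambda\eta(x,y),\qquad \eta(x,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y).$$

**Example 1.** This example shows how the derivative $R'(\alpha)$ enters the problem. Let $\alpha$ be transcendental. There is a derivation $\partial:\mathbb R\to\mathbb R$, that is, an additive map obeying the product rule, with $\partial\alpha=1$ [10, Chapter 14]. It satisfies $\partial(R(\alpha))=R'(\alpha)$ for $R\in\mathbb Q(X)$, and
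$$\partial((1-\lambda)u+\lambda v)=(1-\lambda)\partial u+\lambda\,\partial v+(v-u)\,\partial\lambda.\tag{4}$$
So $g=-\partial$ satisfies (1) for $u<v$ and violates it for $u>v$. This is the phenomenon found in [12].

**Example 2.** This example, a simple form of the parity construction in [9], shows that our results need finite values. Let $A$ consist of $1$ and the rationals in $[0,1)$ with even numerator and odd denominator. If $u<v$ lie in $A$, then so does $(u+2v)/3$. The function equal to $0$ on $A$ and to $+\infty$ elsewhere in $[0,1]$ therefore satisfies (1) for $u<v$ with $\alpha=2/3$. However, it is infinite at $1/3$ and at $1/2$.

## 3. Main results

All functions below are real-valued. No continuity, measurability or boundedness is assumed of $g$ or $f$.

**Theorem 1.** *Let $I$ be open and let $g:I\to\mathbb R$ be one-sided $\alpha$-convex. There is a unique continuous function $F:I\times\mathbb R\to\mathbb R$ such that*
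$$g(R(\alpha))=F(R(\alpha),R'(\alpha))\quad\text{whenever }R\in\mathcal O_\alpha\text{ and }R(\alpha)\in I.\tag{5}$$
*The function $F$ is nonincreasing in its second variable. For $u\le v$ in $I$ and $a,b\in\mathbb R$, it satisfies*
$$F\big((1-\alpha)u+\alpha v,\ (1-\alpha)a+\alpha b+v-u\big)\le(1-\alpha)F(u,a)+\alpha F(v,b).\tag{6}$$

**Theorem 2.** *For $\alpha,\beta\in(0,1)$, the following statements are equivalent.*

(a) *Every one-sided $\alpha$-convex function $g:I\to\mathbb R$ is one-sided $\beta$-convex.*

(b) *There is $R\in\mathcal O_\alpha$ such that $R(\alpha)=\beta$ and $R'(\alpha)\ge T_\alpha(\beta)$.*

**Theorem 3.** *If $\alpha$ is algebraic, then every one-sided $\alpha$-convex function $g:I\to\mathbb R$ is $\beta$-convex for all $\beta\in\mathbb Q(\alpha)\cap(0,1)$. In particular, it is $\alpha$-convex and Jensen convex. If $\alpha$ is transcendental, then some one-sided $\alpha$-convex function on $I$ is neither $\alpha$-convex nor Jensen convex.*

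**Theorem 4.** *Let $K,\eta,f,G$ be as in Definition 4, with $K$ invex and $\eta$ satisfying Condition C. Let $\Gamma\subseteq\mathbb R^d$ be closed under multiplication by positive numbers. Suppose that (3) holds with $\lambda=\alpha$ for all $x,y\in K$ such that $\eta(x,y)\in\Gamma$.*

(i) *If $\beta\in(0,1)$ satisfies (b) of Theorem 2, then (3) holds with $\lambda=\beta$ for the same pairs.*

(ii) *If $\alpha$ is algebraic, $\Gamma\cup(-\Gamma)=\mathbb R^d$, and $f(y+\eta(x,y))\le f(x)$ for all $x,y\in K$, then (3) holds for all $x,y\in K$ and all $\lambda\in\mathbb Q(\alpha)\cap(0,1)$.*

Theorem 3 answers the question recorded in [8,9]. For algebraic weights, it gives the conclusion of Kuhn's theorem quoted in Section 1 from half of its hypothesis. Likewise, Theorem 4(ii) recovers the all-pairs hypothesis of [13, Theorem 2] from one direction on each segment.

The conditions on the weights in Theorem 4 are sharp. This follows from Theorems 2 and 3 on taking $K=\mathbb R$, $\eta(x,y)=x-y$, $G(t)=t$ and $\Gamma=[0,\infty)$.

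For transcendental $\alpha$, every $F$ satisfying (6) defines through (5) a one-sided solution of (1) on $I\cap\mathbb Q(\alpha)$. Also, there is then at most one $R$ with $R(\alpha)=\beta$, so (b) is an explicit test. For instance, let $\alpha=1/\pi$.

- The weights $\alpha^k$, $k\ge1$, are implied, with equality in (b).
- The weight $4\alpha-1$ is implied, because $T_\alpha\le\pi<4$.
- No rational weight is implied, and neither is $1-\alpha$.
- The weight $\alpha/2$ is not implied, although $R=X/2$ is increasing, because $T_\alpha(\alpha/2)=\frac12+\alpha T_\alpha(\frac12)>\frac12$.

## 4. Conclusions

We have found all implications from one one-sided convexity inequality to another for real-valued functions on an interval. An algebraic weight needs to be tested in one direction only. For a transcendental weight, the skew Takagi function decides exactly which other weights in $\mathbb Q(\alpha)$ follow.

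Two questions are left for further work. One is to describe the consequences of several transcendental weights imposed together. The other is to treat one-sided inequalities for divided differences of higher order.

## Appendix. Proofs of theorems

We use three lemmas. The first two rely on de Casteljau's recursion and on rounding Bernstein coefficients to integers, a device familiar from integer polynomial approximation and from coin simulation (see [15]). The passage from boundedness to continuity adapts the argument of Bernstein and Doetsch [2].

Let $\Pi_n$ be the space of real polynomials of degree at most $n$. For $0\le k\le n$, put
$$b_{n,k}=X^k(1-X)^{n-k},\qquad B_{n,k}=\binom nk b_{n,k}.$$
Since $b_{n,k}$ is $X^k$ plus higher powers, the $b_{n,k}$ form a basis of $\Pi_n$ and a $\mathbb Z$-basis of $\Pi_n\cap\mathbb Z[X]$. Let $\|E\|_n$ be the largest absolute value of a coefficient of $E\in\Pi_n$ in this basis. With $\varepsilon_n=(n+1)\theta^n$, we have
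$$|E(\alpha)|\le\varepsilon_n\|E\|_n,\qquad |E'(\alpha)|\le n(n+1)\theta^{n-1}\|E\|_n.\tag{7}$$

For $q\in\mathbb Z[X]$ with $q(\alpha)>0$, let $M_q=q^{-1}\mathbb Z[X]$. The ring $\mathcal O_\alpha$ is the union of these $\mathbb Z[X]$-modules. Multiplication by a fixed $R\in\mathcal O_\alpha$ acts linearly on jets, and this action is invertible if $R(\alpha)\ne0$.

**Lemma 1.** (i) *The jets of the elements of each $M_q$ are dense in $\mathbb R^2$.*

(ii) *Let $n\ge1$ and $Z=(1-X)Z_0+XZ_1$, where $Z_0,Z_1\in\Pi_{n-1}$. If $P\in\Pi_n\cap\mathbb Z[X]$ and $\|P-Z\|_n\le1$, then there are $P_0,P_1\in\Pi_{n-1}\cap\mathbb Z[X]$ such that*
$$P=(1-X)P_0+XP_1,\qquad\|P_i-Z_i\|_{n-1}\le1\quad(i=0,1).$$

**Proof.** (i) Take a real polynomial of degree at most one with prescribed value and derivative at $\alpha$. Expand it in the basis $b_{n,k}$ and round the coefficients to integers. By (7), the resulting jets converge to the prescribed pair as $n\to\infty$. This proves the case $q=1$, and multiplication by $1/q$ gives the others.

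(ii) Let $p_k,z_k,z_k^0,z_k^1$ be the coefficients of $P,Z,Z_0,Z_1$ in the respective bases. Then
$$z_0=z_0^0,\qquad z_n=z_{n-1}^1,\qquad z_k=z_k^0+z_{k-1}^1\quad(0<k<n).$$
Set $p_0^0=p_0$ and $p_{n-1}^1=p_n$. For $0<k<n$, let $p_k^0$ be an integer nearest to $z_k^0+(p_k-z_k)/2$, and set $p_{k-1}^1=p_k-p_k^0$. Both $p_k^0-z_k^0$ and $p_{k-1}^1-z_{k-1}^1$ are within $1/2$ of $(p_k-z_k)/2$, so they have absolute value at most $1$. Take $P_i=\sum_kp_k^ib_{n-1,k}$. □

**Lemma 2.** *Let $I$ be open, let $g:I\to\mathbb R$ be one-sided $\alpha$-convex, and let $\Sigma\subset I\times\mathbb R$ be compact. For each $q$, the values $g(R(\alpha))$ with $R\in M_q$ and $jR\in\Sigma$ are bounded above.*

**Proof.** Replacing $R$ by $qR$, and $g$ by $u\mapsto g(u/q(\alpha))$ on $q(\alpha)I$, we may assume $q=1$. Let $\Sigma\subseteq J\times[-L,L]$ with $J\subset I$ compact, and choose $\rho>0$ with $J+[-\rho,\rho]\subset I$. Put $\delta_n=2\varepsilon_{n-1}$ and fix $m\ge1$ such that
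$$\sum_{n>m}\delta_n\le\rho/2.$$
In particular, $\varepsilon_n\le\rho/4$ for $n\ge m$.

Let $P\in\mathbb Z[X]$ with $jP\in\Sigma$. We shall bound $g(P(\alpha))$ by an average over integer polynomials of degree at most $m$. Write $P=u+(X-\alpha)H$, where $u=P(\alpha)\in J$ and $H\in\mathbb R[X]$. Then $|H(\alpha)|=|P'(\alpha)|\le L$. For $N>\max\{m,\deg P\}$, expand
$$H=\sum_{k=0}^{N-1}c_kB_{N-1,k}.$$
For a monomial $X^i$, the $k$th coefficient in this expansion is $\binom ki/\binom{N-1}i$. By linearity,
$$\max_k|c_k-H(k/N)|\to0\qquad(N\to\infty).\tag{8}$$
Hence $|c_k|\le\Lambda$ for a constant $\Lambda$ that depends on $P$ but not on $N$ or $k$.

*Step 1: a tree of real polynomials.* For $m\le n\le N$, say that a binary word $\omega$ of length $N-n$ has level $n$. Let $k(\omega)$ be its number of ones, and set
$$H_\omega=\sum_{i=0}^{n-1}c_{k(\omega)+i}B_{n-1,i}.$$
For $n>m$, Pascal's identity gives $H_\omega=(1-X)H_{\omega0}+XH_{\omega1}$. Define $D_\emptyset=0$ and, for $\omega$ of level $n>m$,
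$$D_{\omega0}=D_\omega-\delta_nX,\qquad D_{\omega1}=D_\omega+\delta_n(1-X).$$
Each $D_\omega$ has the form $a-bX$ with $0\le a\le b\le\rho/2$. Now put
$$Z_\omega=u+(X-\alpha)H_\omega+D_\omega\in\Pi_n.$$
Then $Z_\emptyset=P$ and $|Z_\omega(\alpha)-u|\le\rho/2$. At each level $n>m$,
$$Z_\omega=(1-X)Z_{\omega0}+XZ_{\omega1},\qquad Z_{\omega1}(\alpha)-Z_{\omega0}(\alpha)=\delta_n.$$

*Step 2: rounding.* Starting from $P_\emptyset=P$, Lemma 1(ii) produces $P_\omega\in\Pi_n\cap\mathbb Z[X]$ with $\|P_\omega-Z_\omega\|_n\le1$ at each level $n$, and with $P_\omega=(1-X)P_{\omega0}+XP_{\omega1}$ for $n>m$. By (7), $|P_\omega(\alpha)-u|<\rho$, so $P_\omega(\alpha)\in I$. Also by (7),
$$P_{\omega1}(\alpha)-P_{\omega0}(\alpha)\ge\delta_n-2\varepsilon_{n-1}=0.$$
Thus (1) applies at every branching, trivially so when the two points coincide. Iterating gives
$$g(P(\alpha))\le\mathbb E\,g(P_\omega(\alpha)),\tag{9}$$
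where $\omega$ has $N-m$ independent letters, each equal to $1$ with probability $\alpha$.

*Step 3: the leaves.* For $t>0$, consider the polynomials
$$Z=v+(X-\alpha)\sum_{i=0}^{m-1}a_iB_{m-1,i}+a-bX,\qquad v\in J,\quad|a_i|\le t,\quad0\le a\le b\le\rho/2.$$
Let $W_t$ be the set of $Y\in\Pi_m\cap\mathbb Z[X]$ such that $Y(\alpha)\in I$ and $\|Y-Z\|_m\le1$ for some such $Z$. This is a bounded subset of a lattice, so it is finite. It is nonempty, as one sees by rounding a constant $v\in J$. Hence
$$\kappa(t)=\max_{Y\in W_t}g(Y(\alpha))$$
is a real number, and the function $\kappa$ depends on neither $P$ nor $N$.

Every leaf $P_\omega$ lies in $W_\Lambda$. By the law of large numbers, $k(\omega)/N\to\alpha$ in probability. By (8) and the continuity of $H$, with probability tending to $1$ we have $|c_{k(\omega)+i}|\le L+1$ for all $0\le i<m$. In that event $P_\omega\in W_{L+1}$. So (9) yields
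$$g(P(\alpha))\le(1-\pi_N)\kappa(L+1)+\pi_N\kappa(\Lambda),\qquad\pi_N\to0.$$
Letting $N\to\infty$ with $P$ fixed, we obtain $g(P(\alpha))\le\kappa(L+1)$, a bound independent of $P$. □

The third lemma is needed only for the counterexamples with transcendental $\alpha$. For $\alpha=1/2$, its inequality on $[0,1]$ is due to Boros [3], and a related isoperimetric inequality is [6, Theorem 1.9]. We obtain $T_\alpha$ by differentiating a singular function with respect to its parameter, as Hata and Yamaguti [7] did for the classical Takagi function.

**Lemma 3.** *The function $T_\alpha$ has an extension $T:\mathbb R\to\mathbb R$ such that*
$$T((1-\alpha)u+\alpha v)\le(1-\alpha)T(u)+\alpha T(v)+v-u\qquad(u\le v).\tag{10}$$

**Proof.** We use the theorem of Dubins and Savage [5, Chapter 6] that bold play is optimal in a subfair primitive casino, in the following form. For $0<w<\alpha$, the bounded function $V_w$ on $[0,1]$ determined by
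$$V_w(\alpha u)=wV_w(u),\qquad V_w(\alpha+(1-\alpha)u)=w+(1-w)V_w(u)$$
satisfies
$$V_w((1-\alpha)u+\alpha v)\ge(1-w)V_w(u)+wV_w(v)\qquad(0\le u\le v\le1).$$
Put $U_w(u)=(V_w(u)-u)/(w-\alpha)$. Since $w-\alpha<0$, this inequality becomes
$$U_w((1-\alpha)u+\alpha v)\le(1-w)U_w(u)+wU_w(v)+v-u.$$
Moreover,
$$U_w(\alpha u)=u+wU_w(u),\qquad U_w(\alpha+(1-\alpha)u)=1-u+(1-w)U_w(u).$$
Subtracting (2), we get
$$\|U_w-T_\alpha\|_\infty\le\max\{w,1-w\}\,\|U_w-T_\alpha\|_\infty+(\alpha-w)\|T_\alpha\|_\infty.$$
So $U_w\to T_\alpha$ uniformly as $w\uparrow\alpha$, which proves (10) on $[0,1]$.

Let $\gamma=\alpha(1-\alpha)$ and $\psi(u)=\alpha^2+\gamma u$. By (2), the function $T=T_\alpha$ satisfies
$$T(\psi(u))=2\alpha+(1-2\alpha)u+\gamma T(u)\tag{11}$$
on $[0,1]$. The contraction $\psi$ has its fixed point in $(0,1)$, so the intervals $\psi^{-k}([0,1])$ increase to $\mathbb R$. Solving (11) for $T(u)$ extends $T$ consistently to each of them in turn. By (11), the difference between the two sides of (10) is multiplied by $\gamma$ when $(u,v)$ is replaced by $(\psi(u),\psi(v))$. Some iterate of $\psi$ maps both points into $[0,1]$, so (10) holds on $\mathbb R$. □

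**Proof of Theorem 1.** Write $h(R)=g(R(\alpha))$. For $P,Q\in\mathcal O_\alpha$ with $P(\alpha)\le Q(\alpha)$ in $I$, inequality (1) reads
$$h((1-X)P+XQ)\le(1-\alpha)h(P)+\alpha h(Q).\tag{12}$$
Fix $\xi=(u,a)\in I\times\mathbb R$, and write $R_k\to\xi$ when $jR_k\to\xi$. Let $F_q(\xi)$ be the supremum of $\limsup h(R_k)$ over all sequences $R_k\to\xi$ in $M_q$. Such sequences exist by Lemma 1(i). By a diagonal argument, $h(R_k)\to F_q(\xi)$ for one of them. The inequalities below are meant for all large $k$.

*Step 1: $F_q(\xi)$ is finite.* Lemma 2 gives $F_q(\xi)<+\infty$. Choose $A\in M_q$ with $A(\alpha)>u$ and $u+(A(\alpha)-u)/\alpha\in I$. For $R_k\to\xi$ in $M_q$, put
$$Q_k=R_k+(A-R_k)/X\in M_{qX}.$$
The jets of $Q_k$ converge to a point of $I\times\mathbb R$, so $h(Q_k)$ is bounded above by Lemma 2. Since $R_k(\alpha)<Q_k(\alpha)$, (12) gives $h(A)\le(1-\alpha)h(R_k)+\alpha h(Q_k)$. Hence $h(R_k)$ is bounded below.

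*Step 2: $F_q$ does not depend on $q$.* Since $M_1\subseteq M_q$, we have $F_1\le F_q$. Take $R_k\to\xi$ in $M_q$ with $h(R_k)\to F_q(\xi)$. By Lemma 1(i), there are
$$D_k\in-R_k+\mathbb Z[X],\qquad E_k\in R_k+\mathbb Z[X]$$
whose values at $\alpha$ are positive and whose jets tend to $(0,0)$. Put $S_k=R_k+(1-X)D_k$. By (12),
$$h(R_k)\le(1-\alpha)h(R_k-XD_k)+\alpha h(S_k),$$
$$h(S_k)\le(1-\alpha)h(S_k-XE_k)+\alpha h(S_k+(1-X)E_k).$$
All arguments of $h$ here lie in $M_q$ and tend to $\xi$. Modulo $\mathbb Z[X]$, we have
$$S_k-XE_k\equiv R_k-(1-X)R_k-XR_k=0,$$
so $S_k-XE_k\in M_1$. Substituting the second inequality into the first and taking upper limits gives
$$F_q(\xi)\le\alpha(1-\alpha)F_1(\xi)+\big(1-\alpha(1-\alpha)\big)F_q(\xi).$$
By Step 1, $F_q(\xi)\le F_1(\xi)$. Denote the common function by $F$.

*Step 3: $h(R_k)\to F(\xi)$ for every sequence $R_k\to\xi$ in a fixed $M_q$.* Take $S_k\to\xi$ in $M_q$ with $h(S_k)\to F(\xi)$. There are two cases.

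If $R_k(\alpha)\le S_k(\alpha)$, put $Q_k=R_k+(S_k-R_k)/X$. Then $S_k=(1-X)R_k+XQ_k$ and $R_k(\alpha)\le Q_k(\alpha)$.

Otherwise, put $Q_k=R_k+(S_k-R_k)/(1-X)$. Then $S_k=(1-X)Q_k+XR_k$ and $Q_k(\alpha)<R_k(\alpha)$.

In both cases $Q_k\in M_{qX(1-X)}$, and $Q_k\to\xi$. By (12),
$$h(S_k)\le\lambda_kh(R_k)+(1-\lambda_k)h(Q_k),\qquad\lambda_k\in\{\alpha,1-\alpha\}.$$
Step 2 gives $\limsup h(Q_k)\le F(\xi)$, so $\liminf h(R_k)\ge F(\xi)$. The bound $\limsup h(R_k)\le F(\xi)$ holds by definition.

*Step 4: the properties of $F$.* Constant sequences in Step 3 give (5). If $\xi_k\to\xi$, choose $R_k\in\mathbb Z[X]$ with $|jR_k-\xi_k|<1/k$ and $|h(R_k)-F(\xi_k)|<1/k$. Step 3 then gives $F(\xi_k)\to F(\xi)$, so $F$ is continuous. It is unique by Lemma 1(i).

The derivative of $(1-X)P+XQ$ is $(1-X)P'+XQ'+Q-P$. Hence (6) follows from (5), (12), density and continuity.

Finally, let $c>0$ satisfy $[u-c,u+c]\subset I$, and put $t=c/N$. A special case of (6) is
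$$F(v,b)\le(1-\alpha)F(v-\alpha t,b-t)+\alpha F(v+(1-\alpha)t,b-t).$$
Applying it $N$ times, starting at $(u,a)$, gives
$$F(u,a)\le\mathbb E\,F\big(u+c(\nu_N/N-\alpha),\,a-c\big),$$
where $\nu_N$ is binomial with parameters $N$ and $\alpha$. By the law of large numbers, the right side tends to $F(u,a-c)$. Since $a$ is arbitrary, $F(u,\cdot)$ is nonincreasing. □

**Proof of Theorem 2.** (b)⇒(a). Fix two points of $I$. After an increasing affine change of variable and subtraction of an affine function, we may assume that they are $0$ and $1$ and that $g(0)=g(1)=0$. We must show that $g(\beta)\le0$.

*Case (i): $I$ is open.* Let $F$ be given by Theorem 1, so that $F(0,0)=F(1,0)=0$. Put $\varphi(u)=F(u,T_\alpha(u))$ on $[0,1]$. Apply (6) to the points $(0,0)$ and $(u,T_\alpha(u))$, and then to $(u,T_\alpha(u))$ and $(1,0)$. By (2), this gives
$$\varphi(\alpha u)\le\alpha\varphi(u),\qquad\varphi(\alpha+(1-\alpha)u)\le(1-\alpha)\varphi(u).$$
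The continuous function $\varphi$ has a maximum $\mu\ge\varphi(0)=0$. These inequalities give $\mu\le\theta\mu$, so $\mu=0$. By (5), (b) and the monotonicity of $F$,
$$g(\beta)=F(\beta,R'(\alpha))\le F(\beta,T_\alpha(\beta))\le0.$$

*Case (ii): $I$ is arbitrary.* By Case (i), the restriction of $g$ to $(0,1)$ is one-sided $\beta$-convex. Let $u_k=\alpha^k$ and $v_k=1-(1-\alpha)^k$. Applying (1) to the pairs $(0,u_k)$ and $(v_k,1)$ shows by induction that $g(u_k)\le0$ and $g(v_k)\le0$. Put
$$R_k=(1-R)X^k+R\cdot\big(1-(1-X)^k\big)\in\mathcal O_\alpha.$$
For large $k$ we have $0<u_k<v_k<1$, and therefore
$$g(R_k(\alpha))=g((1-\beta)u_k+\beta v_k)\le0.$$
Since $jR_k\to jR$, Theorem 1 on $(0,1)$ gives $g(\beta)=\lim g(R_k(\alpha))\le0$.

(a)⇒(b). We may assume that $[0,1]\subseteq I$. If $\beta\notin\mathbb Q(\alpha)$, there is a $\mathbb Q(\alpha)$-linear map $g:\mathbb R\to\mathbb R$ with $g(1)=0$ and $g(\beta)=1$. It satisfies (1) with equality and contradicts (a). Hence $\beta=R(\alpha)$ for some $R\in\mathcal O_\alpha$.

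If $\alpha$ is algebraic, its minimal polynomial $p$ satisfies $p'(\alpha)\ne0$. Adding a suitable integer multiple of $p$ to $R$ preserves $R(\alpha)$ and makes $R'(\alpha)$ as large as we wish. So (b) holds.

If $\alpha$ is transcendental, take $\partial$ from Example 1 and $T$ from Lemma 3, and set $g_*=T-\partial$. By (4) and (10), $g_*$ is one-sided $\alpha$-convex on $\mathbb R$. Moreover,
$$g_*(0)=g_*(1)=0,\qquad g_*(\beta)=T_\alpha(\beta)-R'(\alpha).\tag{13}$$
By (a), $g_*(\beta)\le0$, which is (b). □

**Proof of Theorem 3.** Let $\alpha$ be algebraic. The argument with the minimal polynomial shows that (b) holds for every $\beta\in\mathbb Q(\alpha)\cap(0,1)$. Applying Theorem 2 to $\beta$ and to $1-\beta$ gives $\beta$-convexity.

Let $\alpha$ be transcendental, and assume again that $[0,1]\subseteq I$. Formula (13) with $R=1-X$ and with $R=1/2$ gives $g_*(1-\alpha)>0$ and $g_*(1/2)>0$. So $g_*$ is neither $\alpha$-convex nor Jensen convex on $I$. □

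**Proof of Theorem 4.** Fix $x,y\in K$, and put $\zeta=\eta(x,y)$ and $z_s=y+s\zeta$. We first recall a standard consequence of Condition C (cf. [13]):
$$\eta(z_t,z_s)=(t-s)\zeta\qquad(s,t\in[0,1],\ s\ne t).\tag{14}$$
Indeed, let $s<t$. Then $\eta(x,z_s)=(1-s)\zeta$, so $z_t=z_s+\frac{t-s}{1-s}\eta(x,z_s)$. The first identity of Condition C gives $\eta(z_s,z_t)=(s-t)\zeta$. Thus $z_s=z_t+\eta(z_s,z_t)$, and the same identity with $\lambda=1$ gives $\eta(z_t,z_s)=(t-s)\zeta$.

(i) Let $\zeta\in\Gamma$. Define $g(s)=G(f(z_s))$ for $0\le s<1$, and $g(1)=G(f(x))$. The hypothesis applies to the pairs $(z_t,z_s)$ with $s<t<1$ and to the pairs $(x,z_s)$ with $s<1$. It shows that $g$ is one-sided $\alpha$-convex on $[0,1]$. By Theorem 2, $g(\beta)\le(1-\beta)g(0)+\beta g(1)$, which is (3) with $\lambda=\beta$.

(ii) Every $\lambda\in\mathbb Q(\alpha)\cap(0,1)$ satisfies (b), so (i) covers the case $\zeta\in\Gamma$. Otherwise $-\zeta\in\Gamma$, and (14) shows that $s\mapsto G(f(z_{1-s}))$ is one-sided $\alpha$-convex on $[0,1]$. By Theorem 3 and $f(z_1)\le f(x)$,
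$$G(f(z_\lambda))\le\lambda G(f(z_1))+(1-\lambda)G(f(y))\le\lambda G(f(x))+(1-\lambda)G(f(y)).$$
This is (3). □
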